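\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\DL}{\mathrm{Cost}_{\mathrm{DL}}}
\newcommand{\da}{d_{\mathrm{avg}}}
\newcommand{\ft}{f^{\triangle}}

\title{\bf Locally Private Triangle Counting with Linear Download\\ via Residual Sketches and a Direct Sum for Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most accurate triangle counting protocols under edge local differential privacy (edge-LDP) send a whole noisy graph to every user. The two-round protocol TriMTR of Guo et al.\ sends only $n$ numbers. Its mean squared error (MSE) is $O(nd^3+n^2d)$ on graphs with $n$ nodes and maximum degree $d$. We give a two-round, unbiased, purely private protocol with the same linear download and MSE $\tilde O(\min\{nd^{5/2},n^2d\})$. This is smaller by a factor $\tilde\Omega(n^{1/4})$ at every degree. A polynomial-time version has MSE $\tilde O(\min\{nd^3,n^2d\})$, and it improves the relative-error theorem of Guo et al.\ by a factor $\tilde\Omega(n^{1/6})$. We also prove that, for $d\ge C\log n$, every protocol with $L\le cd^2$ bits of download per user has MSE
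\[
\Omega\bigl(nd^2\min\{n/d,\ \sqrt d,\ (d^2/L)^{1/3}\}\bigr),
\]
whatever its number of rounds and its upload. Hence the optimal MSE at linear download is $\Theta(n^2d)$ for $d\ge Cn^{4/5}\log^{1/5}n$. For $d=n^{\alpha}$ with $0<\alpha<1$, the unrestricted optimum $\tilde\Theta(nd^2)$ of Chen and Peng requires $\tilde\Omega(d^2)$ bits of download.
\end{abstract}

\begin{table}[t]
\centering\small
\caption{\textbf{Triangle Counting at Fixed $\epsilon$ and Maximum Degree $d$.} ``Linear'' means $O(n)$ numbers, which for our protocol is $O(n\log n)$ bits. The guarantee for PC is stated in~\cite{CP} with probability $2/3$; a truncated median of $O(\log n)$ runs sharing the budget turns it into an MSE bound.}
\label{tab:1}
\begin{tabular}{lllll}
\toprule
Result & Rounds & MSE & Download & Collector time\\
\midrule
TriTR~\cite{Guo} & 2 & $O(nd^3)$ & noisy matrix & polynomial\\
PC~\cite{CP} & 3 & $\tilde O(nd^2)$ & noisy matrix & polynomial\\
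Lower bound~\cite{CP} & any & $\Omega(nd^2)$ & any & any\\
\midrule
2R-Small~\cite{IMC22} & 2 & $O(n^2d^3)$ & linear & polynomial\\
TriMTR~\cite{Guo} & 2 & $O(nd^3+n^2d)$ & linear & polynomial\\
LNC~\cite{CP} & 2 & $O(n^3)$ & linear & polynomial\\
\textbf{TriRS} (Theorem~\ref{thm:mse}a,b) & 2 & $\tilde O(\min\{nd^3,n^2d\})$ & linear & polynomial\\
\textbf{TriRS} (Theorem~\ref{thm:mse}a,c) & 2 & $\tilde O(\min\{nd^{5/2},n^2d\})$ & linear & exponential if $d<n^{2/3}$\\
\textbf{Lower bound} (Corollary~\ref{cor}) & any & $\Omega(n^2d)$ & $\le cd^5/n^3$ bits & any\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}

In edge-LDP, each node of a graph is a user who knows only its own neighbors and trusts nobody with them. A user sees two sides of each of its triangles and must learn about the third from the data collector. It cannot say which pairs it needs without exposing its neighbors, so accurate protocols send it noisy information about all pairs. This quadratic download is a main obstacle to deployment.

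Guo, Zhou, Luo, Li and Hu~\cite{Guo} avoid it with TriMTR, in which each user downloads one column of a squared noisy adjacency matrix. They prove
\begin{equation}\label{eq:old}
\MSE=O(nd^3+n^2d),\qquad \mathrm{RE}=O\Bigl(\frac1{C_g\da}\Bigr),
\end{equation}
where RE is the relative error, $C_g$ the clustering coefficient and $\da$ the average degree. Chen and Peng~\cite{CP} have since shown that the optimal MSE is $\tilde\Theta(nd^2)$ when download is unrestricted. We ask how much of the gap between these bounds can be closed at linear download.

\medskip\noindent\textbf{Our Contributions.} Table~\ref{tab:1} compares our results with earlier ones.
\begin{itemize}
\item \textbf{Smaller MSE at Linear Download.} Our protocol TriRS has the rounds and the download of TriMTR, and MSE $\tilde O(\min\{nd^{5/2},n^2d\})$ (Theorem~\ref{thm:mse}). It is exactly unbiased and stays private against a malicious collector.
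\item \textbf{Relative Error That Decreases with $n$.} In polynomial time and with no bound on the maximum degree, we obtain $\mathrm{RE}=\tilde O(1/(C_g\da n^{1/6}))$. The gain over \eqref{eq:old} is $\tilde\Omega(n^{1/4})$ when $\da$ is constant (Theorem~\ref{thm:re}).
\item \textbf{A Lower Bound on Download.} Theorem~\ref{thm:lb} bounds the MSE of every interactive protocol in terms of its download. It shows that TriRS is optimal up to a constant factor for $d\ge Cn^{4/5}\log^{1/5}n$. It also shows that linear download costs a polynomial factor in accuracy whenever $d=n^\alpha$ with $1/2<\alpha<1$.
\end{itemize}
Two limitations remain. The $nd^{5/2}$ bound uses an exhaustive search by the collector. For polynomial degrees below $n^{4/5}$, our upper and lower bounds do not meet.

\section{Related Work}

\textbf{Unrestricted Download.} Imola, Murakami and Chaudhuri~\cite{IMC21} introduced two-round triangle counting, with MSE $O(nd^3)$. Eden, Liu, Raskhodnikova and Smith~\cite{ELRS} proved additive error lower bounds of $\Omega(n^2)$ without interaction and $\Omega(n^{3/2})$ with it. Chen and Peng~\cite{CP} matched the latter with the two-round protocol LNC. Their three-round protocol PC has error $\tilde O(\sqrt n\,d)$, which they show is optimal up to logarithms. None of these lower bounds depends on the download.

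\textbf{Small Download.} Imola et al.~\cite{IMC22} reduce download by sampling noisy edges, and Hillebrand, Suppakitpaisarn and Shibuya~\cite{HSS} reduce it by hashing. TriMTR and LNC are the closest predecessors of TriRS. For triangles, both send a user one row of a squared noisy matrix and ask one linear query, and we keep this pattern. A public approximation of the graph and signed sketches of adjacency lists both appear in PC. There, users evaluate queries against the whole sketch matrix. In TriRS only the collector combines sketches. We use CountSketch~\cite{CCF}. Our denoisers use singular value thresholding~\cite{KLT} and a net obtained by entrywise sampling~\cite{AM}, in the manner of Maurey's empirical method.

\textbf{Lower-Bound Techniques.} Our hard instance is motivated by the two-party inner product bound of McGregor et al.~\cite{MMP}. Lemma~\ref{lem:sum} uses the conditioning pattern of direct sums in information complexity~\cite{BBCR}. Its nearest relatives are the variance decomposition of Sawettamalya and Yu~\cite{SY} and the tensorization argument of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS}. We also use the simulation of a private mechanism from randomized response~\cite{KOV,VW}, the integration by parts behind the van Trees inequality, and the input-duplication idea from multiparty communication complexity~\cite{BNS}.

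\section{Preliminaries}

\subsection{Notations}

Let $G$ be a simple undirected graph on $[n]$, $n\ge3$, with $m$ edges and adjacency matrix $A$. User $u$ holds the row $\mathbf a_u$ and has degree $d_u$. The integer $d\in[1,n]$ is a public upper bound on the maximum degree $d_{\max}$, used only for accuracy. We write $\da=2m/n$, $\ft(G)=\tr(A^3)/6$, $C_g=3\ft(G)/\sum_u\binom{d_u}2$ and $\ell=\ln n$.

For a matrix $M$, $M_u$ is its $u$-th row, $\|M\|$ its operator norm and $\|M\|_F$ its Frobenius norm. The inner product $\langle\cdot,\cdot\rangle$ is entrywise. For a vector, $|\cdot|$ is the Euclidean norm. For a random vector $t$, $\|t\|_2=(\E|t|^2)^{1/2}$. Information is measured in nats.

We fix $\epsilon\in(0,1]$. Constants in upper bounds are polynomial in $1/\epsilon$, and constants in lower bounds are absolute. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$.

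\subsection{Differential Privacy on Graphs}

Users exchange messages with the collector over finitely many rounds.

\begin{definition}[$\epsilon$-edge LDP]
A protocol is $\epsilon$-edge LDP if the following holds for every user and every fixed sequence of messages sent to it. Flipping one bit of the user's list changes the probability of any set of reply sequences by a factor of at most $e^\epsilon$.
\end{definition}

Budgets add under sequential composition. Adding $\Lap(\Delta/\epsilon)$ to each coordinate of a query with $\ell_1$-sensitivity $\Delta$ is $\epsilon$-edge LDP. Following~\cite{Guo}, a \emph{noisy adjacency matrix} (NAM) $\hat A$ is obtained when one endpoint of each pair reports its bit by randomized response and the collector removes the bias. It is symmetric with zero diagonal, and $\E\hat A=A$. Its entries above the diagonal are independent and bounded by $O(1/\epsilon)$.

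\subsection{Utility Metrics}

For an estimate $\hat f$, let $\MSE=\E(\hat f-\ft(G))^2$ and $\mathrm{RE}=\E|\hat f-\ft(G)|/\ft(G)$. Everything that a user receives during the protocol, including any data-dependent instruction to speak or stop, is encoded as one string of a prefix-free code. The download cost $\DL$ is the expected length of this string, maximized over users and over graphs on $[n]$. Our lower bound also allows free public coins, provided privacy holds for each value of them.

\section{Triangle Counting Algorithms}

\subsection{The Residual Sketch Algorithm}

\textbf{Key Idea.} The $n^2d$ term of TriMTR arises because each entry of $\hat A^2$ contains $n$ products of noise. Hashing all lists into the same $k$ buckets reduces this number to $k$, at the price of collisions. The $nd^3$ term and the collision error both come from large eigenvalues of $A$. We therefore subtract a public symmetric matrix $M$ and sketch only the residual $D=A-M$. The identity
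\begin{equation}\label{eq:id}
\tr(A^3)=\tr(M^3)+\langle 3AM+D^2,\ D\rangle
\end{equation}
then reduces the count to one linear query per user.

The sketch matrix $H\in\mathbb R^{k\times n}$ is either the identity ($k=n$) or a CountSketch of width $k\le n$. In a CountSketch, each column independently has one nonzero entry, a uniform sign in a uniform row. A \emph{denoiser} maps a NAM to a symmetric matrix $M$ with $\|M\|_F=O(n)$.

\begin{algorithm}[H]
\caption{TriRS}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Budget $\epsilon$, graph $G$, a denoiser, a sketch type. \textbf{Output:} Estimate $\hat f$.
\Statex \#First round:
\State The collector draws $H$ and sends it to every user.
\State The users generate two independent NAMs $\hat A_0,\hat A$, each with budget $\epsilon/5$.
\State For $i=1,2$, user $u$ uploads row $u$ of $Y_i=AH^\top+Z_i$, where $Z_i$ has i.i.d.\ $\Lap(5/\epsilon)$ entries.
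\State The collector applies the denoiser to $\hat A_0$ and obtains $M$.
\State $Q\gets 3\hat AM+(Y_1-MH^\top)(Y_2-MH^\top)^\top$.
\State Round each entry of $Q$ to an adjacent integer, independently and without bias.
\Statex \#Second round:
\State User $u$ downloads $Q_u$ and uploads $t_u=\langle Q_u,\mathbf a_u\rangle+\Lap(5\|Q_u\|_\infty/\epsilon)$.
\State \textbf{return} $\hat f=\frac16\bigl(\tr(M^3)+\sum_ut_u-\langle Q,M\rangle\bigr)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:basic}
TriRS is $\epsilon$-edge LDP, is unbiased on every graph, and has $\DL=O(n\log n)$.
\end{theorem}

As in~\cite{Guo}, the variance is governed by Frobenius norms of matrix powers. Here they are powers of the residual.

\begin{proposition}\label{pro:var}
Let $R=\max_w(|\mathbf a_w|^2+|M_w|^2)$. Conditionally on $M$, the MSE of TriRS is
\[
O\bigl(\|DM\|_F^2+\|D^2\|_F^2+k\|D\|_F^2+\mathcal E\bigr),
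\]
where
\[
\mathcal E=\begin{cases}
(m+\|D\|_F^2+n\ell^2)R+n^2\ell^2&\text{if }H=I,\\[2pt]
\|D^3\|_F^2/k+\ell^3\bigl((m+\|D\|_F^2+n)R+nk\bigr)&\text{if $H$ is a CountSketch.}
\end{cases}
\]
\end{proposition}

\subsection{Denoising the Noisy Adjacency Matrix}

We use three denoisers. Below, $C_0$ is a sufficiently large constant.

\textbf{Zero Denoiser.} Return $M=0$.

\textbf{Spectral Denoiser.} Replace each eigenvalue $\lambda$ of $\hat A_0$ by $\operatorname{sign}(\lambda)\max\{|\lambda|-C_0\sqrt n,0\}$.

\textbf{Sparse Denoiser.} For each scale $s=2^i\sqrt{210d\ell}\le2d$, $i=0,1,\dots$, put
\[
\rho_s=210d\ell/s^2,\qquad j_s=2\rho_snd.
\]
Consider all symmetric $\{0,\pm1\}$ matrices $B$ with zero diagonal and at most $j_s$ nonzero entries above it. Each gives a \emph{test} $K$, obtained by replacing every eigenvalue $\lambda$ of $B/\rho_s$ by $\operatorname{sign}(\lambda)\mathbf 1\{|\lambda|\ge3s/4\}$. Return the first adjacency matrix $M$ of maximum degree at most $d$ such that
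\begin{equation}\label{eq:test}
|\langle K,\hat A_0-M\rangle|\le C_0\|K\|_F\sqrt{j_s\ell}\qquad\text{for all scales $s$ and their tests $K$.}
\end{equation}
If there is none, return $0$.

\begin{proposition}\label{pro:den}
Each of the following holds with probability $1-O(n^{-6})$.
\begin{enumerate}
\item The spectral denoiser gives $\|D\|=O(\sqrt n)$ and $\|M\|_F\le\|A\|_F$.
\item If $d_{\max}\le d$, the sparse denoiser gives $\|D^2\|_F^2=O(nd^2\ell^3)$.
\end{enumerate}
\end{proposition}

\subsection{Utility Guarantees}

\textbf{MSE Guarantee.} Combining the two propositions gives our main upper bound.

\begin{theorem}\label{thm:mse}
On graphs with $d_{\max}\le d$, TriRS satisfies the following.
\begin{enumerate}
\item[(a)] With the spectral denoiser and $H=I$, $\MSE=O(nm+n^2\ell^2)$.
\item[(b)] If $d\le n^{1/2}$, then with the zero denoiser and a CountSketch of width $d^2$, $\MSE=O(nd^3+nd^2\ell^3)$.
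\item[(c)] If $d\le n^{2/3}$, then with the sparse denoiser and a CountSketch of width $\lceil d^{3/2}\rceil$, $\MSE=O(nd^{5/2}\ell^3)$.
\end{enumerate}
Thus, for every $d$, two rounds and $O(n\log n)$ bits of download suffice for $\MSE=\tilde O(\min\{nd^{5/2},n^2d\})$. Versions (a) and (b) run in polynomial time.
\end{theorem}

Up to logarithms, the gain over \eqref{eq:old} is at least $n/d^{3/2}$ for $d\le\sqrt n$ and at least $\sqrt d$ for $d\ge\sqrt n$. Both are at least $n^{1/4}$.

\textbf{RE Guarantee.} The parameters can also be chosen from noisy degrees, without an extra round.

\begin{theorem}\label{thm:re}
There is a two-round, unbiased, polynomial-time $\epsilon$-edge LDP protocol with $\DL=O(n\log n)$ that is given only $n$ and $\epsilon$ and has the following guarantee. On every graph with $\da\ge2$ and $C_g>0$,
\[
\mathrm{RE}=\tilde O\left(\frac1{C_g\da}\min\Bigl\{\Bigl(\frac{\da}n\Bigr)^{1/4},\ \frac1{\sqrt{\da}}\Bigr\}\right)\le\tilde O\left(\frac1{C_g\da\,n^{1/6}}\right).
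\]
\end{theorem}

\section{A Lower Bound on Download}\label{sec:lb}

\begin{theorem}\label{thm:lb}
There are absolute constants $c,C>0$ with the following property. Let $C\ln n\le d\le n$ and $1\le L\le cd^2$. For every $\epsilon$-edge LDP protocol with $\DL\le L$, there is a graph with $d_{\max}\le d$ on which
\[
\MSE\ \ge\ c\,nd^2\min\Bigl\{\frac nd,\ \sqrt d,\ \Bigl(\frac{d^2}L\Bigr)^{1/3}\Bigr\}.
\]
\end{theorem}

\subsection{Key Challenge}

Every edge is held by two users, so errors that are unavoidable for single users may cancel in the total. The next lemma isolates a part of each user's contribution that cannot cancel. For random variables $U,U'$, let
\[
\dist(t;U,U')=\inf_{f,h}\|t-f(U)-h(U')\|_2,
\]
where $f(U)$ and $h(U')$ are square integrable. This is a seminorm in $t$, it is at most $\|t\|_2$, and it does not increase when $U$ or $U'$ is enlarged.

\begin{lemma}[Direct sum for variance]\label{lem:sum}
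Let $\mathbf X=(X_i)$ and $\mathbf Y=(Y_i)$ be finite sequences. Suppose that, given $Z$, they have a density of the form $\alpha(\mathbf X)\beta(\mathbf Y)\prod_iK_i(X_i,Y_i)$ with respect to a product measure, where all factors may depend on $Z$. Put $U_i=(Z,X_{<i},Y_{>i})$. For all square integrable, possibly vector-valued, $t_i=t_i(Z,X_i,Y_i)$ and $h=h(Z,\mathbf Y)$,
\[
\Bigl\|\sum_it_i-h\Bigr\|_2^2\ \ge\ \sum_i\dist\bigl(t_i;(U_i,X_i),(U_i,Y_i)\bigr)^2 .
\]
\end{lemma}

\subsection{The Hard Distribution}

\textbf{Key Idea.} The number of triangles at a user will be close to a bilinear form in two hidden vectors. These vectors are planted in the user's list along random features that are too long to download. Privacy then keeps the collector from learning the vectors. The matrix of the form is also too long to download, so the user cannot report the value of the form directly.

\textbf{Parameters.} Let $\eta\in(0,1/2]$ be a small absolute constant. Constants denoted by $C$ or $O(\cdot)$ in Lemmas~\ref{lem:hide}--\ref{lem:approx} and their proofs do not depend on $\eta$. Set
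\begin{gather*}
b=\lfloor d/3\rfloor,\qquad
\kappa=\Bigl\lfloor\min\Bigl\{\frac n{3b},\ \frac{\eta^4\sqrt b}2,\ \Bigl(\frac{\eta^{16}b^2}{256L}\Bigr)^{1/3}\Bigr\}\Bigr\rfloor,\qquad N=\kappa b,\\
p=\frac{\eta^4}{2\kappa},\qquad q=\lceil p^2b\rceil,\qquad\gamma=\frac{\eta^2p^2b}q .
\end{gather*}
The constants of Theorem~\ref{thm:lb} are chosen after $\eta$, so that $\kappa\ge1$. Then
\begin{equation}\label{eq:par}
1\le p^2b\le q\le b,\qquad \eta^2/2\le\gamma\le\eta^2,\qquad p\le\eta^2\gamma,\qquad 16L\le\kappa q^2 .
\end{equation}
Let $\psi(t)=\max\{-\frac12,\min\{t,\frac12\}\}$.

\textbf{Construction.} The graph consists of $\lfloor n/(3N)\rfloor$ independent copies of a tripartite graph, together with isolated nodes. A copy has $N$ \emph{row users}, $N$ \emph{left users} and $N$ \emph{right users}. The left and right users are each divided into $\kappa$ blocks of size $b$, indexed by $i\in[\kappa]$.
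\begin{enumerate}
\item Draw independent uniform features $\phi_w\in\{\pm1\}^q$ for left users and $\phi'_{w'}\in\{\pm1\}^q$ for right users. Call these collections $\Phi$ and $\Phi'$, and let $\Phi_i,\Phi'_i$ be the $b\times q$ feature matrices of the blocks. Draw independent uniform matrices $\Lambda_i\in\{\pm1\}^{q\times q}$.
\item Join $w$ in left block $i$ to $w'$ in right block $i$, independently, with probability $\frac12+\psi(\eta\,\phi_w^\top\Lambda_i\phi'_{w'}/q)$. Let $F$ be the resulting block-diagonal $N\times N$ matrix, and let $\Theta=(\Phi,\Phi',\Lambda,F)$.
\item Independently for each row user, draw independent standard Gaussian vectors $\xi,\xi'\in(\mathbb R^q)^\kappa$. Join this user to each $w$ in left block $i$, independently, with probability
\[
p_w=p\bigl(1+\psi(\eta z_w)\bigr),\qquad z_w=\langle\xi_i,\phi_w\rangle/\sqrt q .
\]
Let $x\in\{0,1\}^N$ record these edges. Generate its edges $y$ to the right users in the same way from $\xi'$ and $\Phi'$. Write $X=(\xi,x)$ and $Y=(\xi',y)$.
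\end{enumerate}
There are at least $n/6$ row users, and $\ft(G)$ is the sum of $x^\top Fy$ over them. Since $\psi$ is odd, $\E[x_w\mid\xi]=\E[x_w\mid\Phi]=p$. We write $P(\cdot)$ for densities under this distribution.

\subsection{The View of a Single User}

Call a function of a bit vector \emph{$K$-stable} if it is positive and flipping one bit changes it by a factor of at most $K$. Fix an $\epsilon$-edge LDP protocol with $\DL\le L$, and run it on the random graph above.

\begin{lemma}\label{lem:view}
For each row user $u$, with data $(X,Y)$ in a copy with parameters $\Theta$, there is a random variable $\tau$ with the following properties.
\begin{enumerate}
\item The density of $(\Theta,X,Y,\tau)$ is $P(\Theta)P(X\mid\Phi)P(Y\mid\Phi')\,g(\tau,x,y)\,s(\tau,\Theta)$, where $g$ is $e^2$-stable in $(x,y)$.
\item $I(\Theta;\tau\mid X,Y)\le L$.
\end{enumerate}
Moreover, let $\delta_u(t)=\dist(t;(\tau,\Theta,X),(\tau,\Theta,Y))$. Every estimate $\hat f$ computed by the collector satisfies
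\[
\E(\hat f-\ft(G))^2\ge\sum_u\delta_u(x^\top Fy)^2 .
\]
\end{lemma}

The next lemma says that an observation of this kind leaves $\xi$ uncertain in almost all directions.

\begin{lemma}\label{lem:hide}
Suppose $(\Phi,X)$ has the distribution above and $(\Phi,X,Z)$ has density $P(\Phi,X)\,g(Z,x)\,s(Z,\Phi)$. Suppose that $g$ is $e^6$-stable in $x$ and that $I(\Phi;Z\mid X)\le L$. Then there is an orthogonal projector $\Pi$, depending on $(Z,\Phi)$, such that
\[
\Cov(\xi\mid Z,\Phi)\succeq\tfrac12(I-\Pi),\qquad\E\tr\Pi\le C\eta^2\kappa q .
\]
\end{lemma}

Put $T=\sum_i\xi_i^\top\Lambda_i\xi'_i$, $\bar x=x-p\mathbf 1$ and $\bar y=y-p\mathbf 1$. The last two lemmas show that $T$ is hard to estimate and that it is the main part of the user's triangle count.

\begin{lemma}\label{lem:bil}
If $\eta$ is small enough, then $\delta_u(T)^2\ge\kappa q^2/32$.
\end{lemma}

\begin{lemma}\label{lem:approx}
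$\bigl\|\bar x^\top F\bar y-\frac{\eta\gamma b}qT\bigr\|_2\le C\eta^2\gamma b\sqrt\kappa$.
\end{lemma}

Each row user therefore contributes $\Omega(\kappa b^2)$ to the MSE, which gives Theorem~\ref{thm:lb}.

\subsection{Utility Discussion}

\begin{corollary}\label{cor}
There are constants $c,C>0$ such that the following holds for large $n$ and $Cn\log n\le L\le cd^5/n^3$. Among $\epsilon$-edge LDP protocols with $\DL\le L$, the optimal worst-case MSE on graphs of maximum degree at most $d$ is $\Theta(n^2d)$. It is attained in two rounds and polynomial time.
\end{corollary}

\textbf{The Two Terms of TriMTR.} In the range of the corollary, the $nd^3$ term of \eqref{eq:old} can be removed and the $n^2d$ term cannot. Extra rounds do not help, and neither does extra download up to order $d^5/n^3$. At $d=n^{0.9}$, for example, the bounds of TriMTR and LNC are $n^{3.7}$ and $n^3$. The optimum is $\Theta(n^{2.9})$ for every download between $Cn\log n$ and $cn^{1.5}$.

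\textbf{The Cost of Optimal Accuracy.} Let $d=n^\alpha$ with $0<\alpha<1$. By Theorem~\ref{thm:lb}, any protocol with the accuracy $\tilde O(nd^2)$ of PC must download $\tilde\Omega(d^2)$ bits. This is superlinear for $\alpha>1/2$, and it approaches the size of the whole noisy matrix as $\alpha\to1$.

\section{Conclusion}

Sketching a denoised residual improves the MSE and relative-error bounds of TriMTR by polynomial factors, with the same rounds and linear download. For degrees above roughly $n^{4/5}$, the resulting MSE is optimal among all protocols with linear download. It remains open to find the optimum at smaller polynomial degrees, to reach $nd^{5/2}$ in polynomial time at linear download, and to extend the lower bound to approximate privacy. Our results are asymptotic, and we have not evaluated them experimentally.

\appendix
\section{Proofs of Statements}

Besides scalar concentration bounds, Weyl's inequality and the Gaussian Poincar\'e inequality, we use three standard facts.
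\begin{itemize}
\item[(F1)] An $a\times a'$ matrix with independent centered entries bounded by $B$ has operator norm $O(B(\sqrt a+\sqrt{a'}+t))$ with probability at least $1-4e^{-t^2}$. The same holds for a symmetric matrix with such entries on and above the diagonal~\cite[Section 4.4]{Ver}.
\item[(F2)] Let $S_i$ be independent centered symmetric $n\times n$ matrices with $\|S_i\|\le B$ and $\|\sum_i\E S_i^2\|\le v$. Then $\Pr[\|\sum_iS_i\|\ge t]\le2n\exp(-\frac{t^2/2}{v+Bt/3})$~\cite{Tro}.
\item[(F3)] For probability measures $\mu,\nu$, we have $\E_\mu f\le\mathrm{KL}(\mu\|\nu)+\ln\E_\nu e^f$ (Donsker--Varadhan).
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:basic}}

\begin{proof}
Each column of $H$ has $\ell_1$-norm one, so each sketch has sensitivity one. The last query has sensitivity $\|Q_u\|_\infty$ for whatever vector the collector sends. A user thus makes five releases with budget $\epsilon/5$ each.

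We have $Y_i-MH^\top=DH^\top+Z_i$ and $\E H^\top H=I$. The variables $M,\hat A,H,Z_1,Z_2$ are independent. Hence $\E[Q\mid M]=3AM+D^2$. Since $6\hat f$ equals $\tr(M^3)+\langle Q,D\rangle$ plus conditionally centered noise, \eqref{eq:id} gives $\E[\hat f\mid M]=\ft(G)$.

Describing $H$ takes $O(n\log n)$ bits. Also $\E|Q_{uw}|=n^{O(1)}$ on every graph. By Jensen's inequality, a standard prefix-free code for the integers uses $O(\log n)$ expected bits per entry.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:var}}

\begin{proof}
Condition on $M$. Let $\sigma_R^2$ be the variance of a NAM entry, and let $\sigma_L^2=50/\epsilon^2$. Before rounding,
\[
\langle Q-\E Q,D\rangle=3\langle\hat A-A,DM\rangle+\langle H^\top H-I,D^3\rangle+\langle Z_1+Z_2,D^2H^\top\rangle+\langle Z_1Z_2^\top,D\rangle .
\]
The second term vanishes if $H=I$. For a CountSketch, $H^\top H-I$ has zero diagonal, and its entries above the diagonal are uncorrelated with variance $1/k$. The four terms therefore have second moments at most
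\[
18\sigma_R^2\|DM\|_F^2,\qquad\tfrac2k\|D^3\|_F^2,\qquad2\sigma_L^2\|D^2\|_F^2,\qquad\sigma_L^4k\|D\|_F^2 .
\]
Rounding adds at most $\|D\|_F^2/4$. The second round adds $\sigma_L^2\sum_u\E\|Q_u\|_\infty^2$, which we now bound.

Up to a rounding error of at most one, $Q_{uw}$ equals
\[
3\langle\mathbf a_u,M_w\rangle+3\langle(\hat A-A)_u,M_w\rangle+\langle HD_u,HD_w\rangle+\langle(Z_1)_u,HD_w\rangle+\langle HD_u+(Z_1)_u,(Z_2)_w\rangle .
\]
A linear form in independent centered noises, bounded or Laplace, has exponential tails at the scale of the Euclidean norm of its coefficients. So the maximum of $n$ such forms has second moment $O(\ell^2)$ times the largest squared norm. Apply this to the second, fourth and fifth terms, conditioning on $Z_1$ for the fifth. Apply Cauchy--Schwarz to the other two. This gives
\[
\E[\|Q_u\|_\infty^2\mid H]=O\bigl((d_u+\ell^2)R+(|HD_u|^2+\ell^2)\max_w|HD_w|^2+k\ell^2\bigr).
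\]
Since $|D_w|^2\le2R$, summing over $u$ proves the claim for $H=I$.

For a CountSketch, condition on the buckets and apply Hoeffding's inequality to the signs in each bucket. With probability at least $1-n^{-2}$, $|HD_w|^2=O(\ell)|D_w|^2$ for all $w$. On the remaining event, use $|HD_w|^2\le n|D_w|^2$. Summing over $u$ gives $O(\ell^3((m+\|D\|_F^2+n)R+nk))$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:den}}

\begin{proof}
\textbf{Spectral denoiser.} By (F1), $\|\hat A_0-A\|\le C_0\sqrt n$ with probability at least $1-4e^{-n}$. On this event $\|D\|\le2C_0\sqrt n$. Weyl's inequality shows that the ordered eigenvalues satisfy $|\lambda_i(M)|\le|\lambda_i(A)|$, so $\|M\|_F\le\|A\|_F$.

\textbf{Sparse denoiser.} At scale $s$ there are at most $n^{2j_s}$ tests, and $j_s\ge1$. For large $C_0$, Hoeffding's inequality shows that $A$, put in place of $M$, violates a given inequality \eqref{eq:test} with probability at most $2n^{-10j_s}$. So $A$ passes all tests with probability $1-O(n^{-6})$. On this event $M$ also passes them, and
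\begin{equation}\label{eq:pass}
|\langle K,D\rangle|\le2C_0\|K\|_F\sqrt{j_s\ell}\qquad\text{for all tests.}
\end{equation}
The matrix $D$ has entries in $\{0,\pm1\}$ and at most $2d$ nonzero entries per row. We show that every such matrix satisfying \eqref{eq:pass} obeys the claimed bound.

Fix a scale $s$. Form $B$ by keeping each symmetric pair of entries of $D$ independently with probability $\rho_s\le1$. In (F2), the summands of $B/\rho_s-D$ have norm at most $1/\rho_s$, and $v\le2d/\rho_s$. Since $s\le2d$,
\[
\Pr[\|B/\rho_s-D\|\ge s/4]\le2n\exp\bigl(-\rho_ss^2/(70d)\bigr)=2n^{-2}<\tfrac12 .
\]
By Markov's inequality, at most $j_s$ pairs are kept with probability at least $1/2$. Hence some $B$ used at scale $s$ satisfies $\|B/\rho_s-D\|\le s/4$.

Let $K$ be its test and $r$ the rank of $K$. By Weyl's inequality, $D$ has at most $r$ eigenvalues of absolute value at least $s$. The nonzero eigenvalues of $K$ are $\pm1$, so $\|K\|_F=\sqrt r$ and
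\[
\langle K,D\rangle\ge\langle K,B/\rho_s\rangle-rs/4\ge rs/2 .
\]
Comparing with \eqref{eq:pass} gives $r=O(j_s\ell/s^2)=O(nd^2\ell^2/s^4)$.

The eigenvalues with absolute value in $[s,2s)$ thus contribute $O(nd^2\ell^2)$ to $\tr(D^4)$. There are $O(\ell)$ scales, and $\|D\|\le2d$. The eigenvalues with absolute value below $\sqrt{210d\ell}$ contribute at most $210d\ell\|D\|_F^2=O(nd^2\ell)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mse}}

\begin{proof}
Since $\|M\|_F=O(n)$, the bound of Proposition~\ref{pro:var} is always $O(n^6)$. The failure events of Proposition~\ref{pro:den} therefore contribute $O(1)$, and we work outside them.

(a) Here $\|M\|_F^2\le2m$, $\|D\|_F^2\le8m$ and $\|D\|^2=O(n)$. So $\|DM\|_F^2$, $\|D^2\|_F^2$ and $n\|D\|_F^2$ are all $O(nm)$. Also $|M_w|\le|\mathbf a_w|+\|D\|$, which gives $R=O(n)$.

(b) With $M=0$ and any width $k$, Proposition~\ref{pro:var} gives
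\begin{equation}\label{eq:zero}
\MSE=O\bigl(\tr(A^4)+\tr(A^6)/k+km+\ell^3((m+n)d_{\max}+nk)\bigr).
\end{equation}
Substitute $\tr(A^4)\le nd^3$, $\tr(A^6)\le nd^5$ and $k=d^2$.

(c) Here $R\le2d$, $\|D\|_F^2\le2nd$ and
\begin{align*}
\|DM\|_F^2&=\langle D^2,M^2\rangle\le\|D^2\|_F\sqrt{nd^3}=O(nd^{5/2}\ell^{3/2}),\\
\|D^3\|_F^2&\le4d^2\|D^2\|_F^2=O(nd^4\ell^3).
\end{align*}
With $k=\lceil d^{3/2}\rceil$, every term of Proposition~\ref{pro:var} is $O(nd^{5/2}\ell^3)$.

For $d>n^{2/3}$ the minimum in the theorem is $n^2d$, and (a) applies. The collector's work in (a) and (b) consists of matrix products and at most one eigendecomposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:re}}

\begin{proof}
Let $W=\sum_ud_u^2$. Then $W\ge n\da^2\ge4m$ and $m\ge n$. Hence $\ft(G)=C_g(W-2m)/6\ge C_gW/12$, and
\[
\mathrm{RE}\le\frac{12}{C_g}\sqrt{\MSE/W^2}.
\]
Theorem~\ref{thm:mse}(a) uses no degree bound and gives $\MSE/W^2=\tilde O(\da^{-3})$. This is the required bound when $\da=\Omega(n^{1/3})$.

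Now let $\da=O(n^{1/3})$. The entries of $A^2$ sum to $W$, and $(A^2)_{uw}\le\min\{d_u,d_w\}$. Entries that are at most $W^{1/3}$ contribute at most $W^{4/3}$ to $\tr(A^4)=\|A^2\|_F^2$. The others contribute at most $(\sum_{u:d_u>W^{1/3}}d_u)^2\le W^{4/3}$. Thus
\[
\tr(A^4)\le2W^{4/3},\qquad\tr(A^6)\le\tr(A^4)^{3/2}\le3W^2 .
\]
Use \eqref{eq:zero} with $d_{\max}\le\sqrt W$ and $k=\Theta((n\da^3)^{1/2})$:
\[
\frac{\MSE}{W^2}=\tilde O\Bigl(W^{-2/3}+\frac1k+\frac{km}{W^2}+\frac m{W^{3/2}}\Bigr)=\tilde O\bigl(n^{-1/2}\da^{-3/2}\bigr).
\]
For the first term we used $\da\le n$. This is again the required bound. The minimum in the theorem is largest at $\da=n^{1/3}$, where it equals $n^{-1/6}$.

It remains to choose the parameters. In the first round, each user also uploads $d_u+\Lap(2/\epsilon)$. Let $\hat d$ be the larger of $1$ and the average of these reports. Divide the remaining budget $\epsilon/2$ among $O(\ell)$ instances of TriRS: the spectral instance, and one instance with $M=0$ for each power of two $k\le n$. Their sketch matrices come from one CountSketch by reducing bucket numbers modulo $k$, so they take $O(n\log n)$ bits in total.

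All instances run the first round, and only one runs the second. It is the spectral instance if $\hat d>n^{1/3}$. Otherwise it is the instance with the largest $k\le(n\hat d^3)^{1/2}$. The choice is independent of the randomness of the instances, so the estimate is unbiased. Splitting the budget costs a power of $\ell$. Finally, $\hat d$ is within a factor of two of $\da$ except with probability $e^{-\Omega(n)}$. This event is negligible because every instance has MSE $n^{O(1)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
Let $\Psi_i$ be $t_i$ minus its orthogonal projection onto the closure of $L^2(U_i,X_i)+L^2(U_i,Y_i)$. Then $\Psi_i$ is a function of $(Z,X_{\le i},Y_{\ge i})$, and $\|\Psi_i\|_2$ is the $i$-th distance in the statement. Also
\[
\E[\Psi_i\mid U_i,X_i]=\E[\Psi_i\mid U_i,Y_i]=0 .
\]
Given $(U_i,X_i)$, the density is a function of $X_{>i}$ times a function of $Y_{\le i}$. So $Y_i$ and $X_{>i}$ are conditionally independent, and $\E[\Psi_i\mid Z,\mathbf X,Y_{>i}]=0$. In the same way, $\E[\Psi_i\mid Z,X_{<i},\mathbf Y]=0$.

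By the first identity, $\Psi_i$ is orthogonal to $t_j$ and $\Psi_j$ for $j>i$. By the second, it is orthogonal to $h$ and to $t_j$ for $j<i$. Therefore
\[
\E\Bigl\langle\sum_it_i-h,\ \sum_i\Psi_i\Bigr\rangle=\sum_i\|\Psi_i\|_2^2=\Bigl\|\sum_i\Psi_i\Bigr\|_2^2 ,
\]
and Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:view}}

\begin{proof}
We may take $\epsilon=1$. Let $\pi$ be the transcript, including the collector's coins. Let $\pi_v$ consist of the public coins and the messages to and from user $v$. Multiplying the probabilities of successive messages gives
\[
\Pr[\pi\mid G]=\nu(\pi)\prod_vg_v(\pi_v,\mathbf a_v),
\]
where each $g_v$ is $e$-stable in $\mathbf a_v$ on the transcripts that can occur. For continuous messages, read densities with respect to the execution on the empty graph. These exist by pure privacy.

\textbf{Reduction to one user.} Let $Z$ consist of $\pi$ and the parameters $\Theta$ of all copies. Given $Z$, the factor of a left user depends only on $\mathbf X=(X_u)_u$, and that of a right user only on $\mathbf Y=(Y_u)_u$. The factor and the prior of row user $u$ depend only on $(X_u,Y_u)$. So Lemma~\ref{lem:sum} applies. Enlarge $U_u$ to the variable $\mathcal C_u$ consisting of $Z$ and the data of all other row users. Then
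\begin{equation}\label{eq:red}
\E(\hat f-\ft(G))^2\ge\sum_u\dist\bigl(x_u^\top Fy_u;(\mathcal C_u,X_u),(\mathcal C_u,Y_u)\bigr)^2 .
\end{equation}

\textbf{Simulating the other endpoints.} Fix $u$. Let $w$ be a left or right user in its copy, and fix all bits of $\mathbf a_w$ except $a_{uw}$. Let $g^0,g^1$ be the factors of $w$ for the two values of this bit. Put
\[
\hat g^{\,j}=\frac{e\,g^j-g^{1-j}}{e-1},\qquad\text{so that}\qquad g^j=\frac e{e+1}\hat g^{\,j}+\frac1{e+1}\hat g^{\,1-j}.
\]
By privacy, $\hat g^{\,j}\ge0$ on every prefix of the interaction. Normalization and consistency between prefixes are preserved by affine combinations, so $\hat g^{\,j}$ is a valid interactive strategy. Without changing the law of the execution, we may thus let $w$ draw a randomized response $\rho_w$ of $a_{uw}$ and then follow $\hat g^{\,\rho_w}$.

Let $\tau=(\pi_u,(\rho_w)_w)$. In the joint density of all variables, $(X,Y)$ now appears only in the factor $P(X\mid\Phi)P(Y\mid\Phi')g(\tau,x,y)$. Here $g$ is $g_u$ times the likelihood of $(\rho_w)_w$, so it is $e^2$-stable. Integrating out the remaining variables proves property~1.

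The same factorization shows that $\mathcal C_u$ and $(X,Y)$ are independent given $(\tau,\Theta)$. Take the conditional expectation of an approximant $f(\mathcal C_u,X)+h(\mathcal C_u,Y)$ given $(\tau,\Theta,X,Y)$. The result has the form $\bar f(\tau,\Theta,X)+\bar h(\tau,\Theta,Y)$, and its error is no larger. So the $u$-th distance in \eqref{eq:red} is at least $\delta_u(x^\top Fy)$.

\textbf{Information.} Let $\mathsf r$ consist of the public coins, the private coins of $u$, and the flips defining $(\rho_w)_w$. It is independent of $(\Theta,X,Y)$. The variable $\tau$ is determined by $(X,Y,\mathsf r)$ and the string downloaded by $u$. Hence $I(\Theta;\tau\mid X,Y)$ is at most the entropy of that string given $(X,Y,\mathsf r)$. This is at most its expected length, which is at most $L$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}

\begin{proof}
Given $(Z,\Phi)$, the density of $\xi$ is proportional to the standard Gaussian density times
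\[
h(\xi)=\sum_xP(x\mid\xi,\Phi)\,g(Z,x).
\]
This function is Lipschitz, bounded, and bounded away from zero. Let $S=\nabla\ln h(\xi)$. Almost everywhere,
\[
S=\E\Bigl[\sum_wS_w\Bigm|\xi,Z,\Phi\Bigr],\qquad S_w=\frac{x_w-p_w}{p_w(1-p_w)}\nabla p_w,\qquad\nabla p_w=\frac{\eta p}{\sqrt q}\chi_w .
\]
Here $\chi_w=\mathbf 1\{\eta|z_w|<\frac12\}\phi_w$, placed in the coordinates of the block of $w$. Note that $|\nabla p_w|\le\eta p$ and $p/2\le p_w\le3p/2\le1/2$. We first show that $\|S\|_2^2=O(\eta^2\kappa q)$.

\textbf{Step 1: Splitting over $w$.} Given $\xi$, the pairs $(x_w,\phi_w)$ are independent and the $S_w$ are centered. So $\|\sum_wS_w\|_2^2=\sum_w\|S_w\|_2^2$. Apply Lemma~\ref{lem:sum} to these pairs, conditionally on $(\xi,Z)$. Put $U_w=(\xi,Z,x_{<w},\phi_{>w})$, and let $S_w^*$ be the projection of $S_w$ onto the closure of $L^2(U_w,x_w)+L^2(U_w,\phi_w)$. By Pythagoras,
\[
\|S\|_2^2=\sum_w\|S_w\|_2^2-\Bigl\|\sum_wS_w-S\Bigr\|_2^2\le\sum_w\bigl(\|S_w\|_2^2-\|S_w-S_w^*\|_2^2\bigr)=\sum_w\|S_w^*\|_2^2 .
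\]

\textbf{Step 2: One coordinate.} Sum the density over $x_{>w}$ and $\phi_{<w}$. This shows that the law of $(x_w,\phi_w)$ given $U_w$ is $P(x_w,\phi_w\mid\xi)$ times a function of $x_w$ times a function of $\phi_w$. By stability, the ratio $r=r(U_w)$ of the values of the first function at $1$ and $0$ lies in $[e^{-6},e^6]$. Put $\alpha=1+(r-1)p_w\in[e^{-6},e^6]$. Then
\[
\mu:=\E[x_w\mid U_w,\phi_w]=\frac{rp_w}\alpha,\qquad\mu(1-\mu)=\frac{rp_w(1-p_w)}{\alpha^2}=\Omega(p),
\]
and direct calculation gives
\[
\E[S_w\mid U_w,\phi_w]=\frac{r-1}\alpha\nabla p_w,\qquad\E[(x_w-\mu)S_w\mid U_w,\phi_w]=\frac r{\alpha^2}\nabla p_w .
\]
Because $x_w$ is a bit, the space onto which we project is the orthogonal sum of $L^2(U_w,\phi_w)$ and the functions $c(U_w)(x_w-\mu)$. Using $r/\alpha^2=r+O(p)$, we obtain
\[
\|S_w^*\|_2^2=\Bigl\|\frac{r-1}\alpha\nabla p_w\Bigr\|_2^2+\E\frac{|\E[r\alpha^{-2}\nabla p_w\mid U_w]|^2}{\E[\mu(1-\mu)\mid U_w]}\le C\eta^2\Bigl(p^2+\frac pq\bigl\|\E[\chi_w\mid U_w]\bigr\|_2^2\Bigr).
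\]

\textbf{Step 3: Using the download bound.} For fixed $\xi$, the vector $\chi_w$ is an odd function of $\phi_w$ and equals either $\phi_w$ or $0$. Hence, for $\theta\in\mathbb R^q$,
\[
\E[e^{\langle\theta,\chi_w\rangle}\mid\xi]\le\E\cosh\langle\theta,\phi_w\rangle\le e^{|\theta|^2/2}.
\]
Fact (F3) with $\theta=\E[\chi_w\mid U_w]$ then gives
\[
\tfrac12\bigl\|\E[\chi_w\mid U_w]\bigr\|_2^2\le I(\phi_w;Z,x,\phi_{>w}\mid\xi)=I(\phi_w;x_w\mid\xi)+I(\phi_w;Z\mid X,\phi_{>w}).
\]
The first term on the right is at most $\E(p_w-p)^2/(p(1-p))\le p/2$, since KL divergence is at most $\chi^2$-divergence. The second terms sum to $I(\Phi;Z\mid X)\le L$ by the chain rule. By \eqref{eq:par},
\[
\|S\|_2^2=O\bigl(\eta^2(p^2\kappa b+pL/q)\bigr)=O(\eta^2\kappa q).
\]

\textbf{Step 4: From the score to the covariance.} Condition on $(Z,\Phi)$, and let $\bar\xi$ be the conditional mean of $\xi$. Let $\theta$ be a unit eigenvector of the conditional covariance, with eigenvalue $\lambda$. Gaussian integration by parts, applied to $\langle\xi-\bar\xi,\theta\rangle h(\xi)$, gives
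\[
\lambda=1+\E[\langle\xi-\bar\xi,\theta\rangle\langle S,\theta\rangle\mid Z,\Phi].
\]
So $(1-\lambda)^2\le\lambda\,\E[\langle S,\theta\rangle^2\mid Z,\Phi]$. If $\lambda<1/2$, the last expectation is at least $1/2$. Let $\Pi$ project onto the eigenvectors with $\lambda<1/2$. Then $\tr\Pi\le2\E[|S|^2\mid Z,\Phi]$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bil}}

\begin{proof}
Let $\omega=(\tau,\Phi,\Phi')$. By Lemma~\ref{lem:view}, $(X,Y)$ and $(\Lambda,F)$ are independent given $\omega$. We regard $\Lambda$ as a sign vector of length $\kappa q^2$.

\textbf{Step 1: Removing the additive approximants.} The conditional density of $X$ given $(Y,\tau,\Theta)$ is
\begin{equation}\label{eq:copy}
\frac{P(X\mid\Phi)\,g(\tau,x,y)}{\sum_{x^*}P(x^*\mid\Phi)\,g(\tau,x^*,y)} .
\end{equation}
Draw a conditionally independent copy $\tilde X=(\tilde\xi,\tilde x)$ from it, and let $\Delta=\xi-\tilde\xi$. Define a linear map $B_\Delta:\mathbb R^{\kappa q^2}\to\mathbb R^{\kappa q}$ by $(B_\Delta\Lambda)_i=\Lambda_i^\top\Delta_i$.

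Consider any error $\mathcal R=T-f(\tau,\Theta,X)-h(\tau,\Theta,Y)$. Let $\tilde{\mathcal R}$ be the same expression with $\tilde X$ in place of $X$. The two have the same law, and
\[
\mathcal R-\tilde{\mathcal R}=\langle B_\Delta\Lambda,\xi'\rangle-f(\tau,\Theta,X)+f(\tau,\Theta,\tilde X).
\]
Take the variance conditionally on $(X,\tilde X,\tau,\Theta)$. The law of $(X,\tilde X,Y)$ given $(\tau,\Theta)$ depends only on $\omega$. So, with
\[
\Sigma'=\Cov(\xi'\mid X,\tilde X,\omega),\qquad\Gamma=\E[B_\Delta^\top\Sigma'B_\Delta\mid\omega]\succeq0,
\]
we get $4\|\mathcal R\|_2^2\ge\E[\Lambda^\top\Gamma\Lambda]$. Hence
\begin{equation}\label{eq:gam}
4\,\delta_u(T)^2\ge\E[\Lambda^\top\Gamma\Lambda].
\end{equation}

\textbf{Step 2: Both hidden vectors stay uncertain.} Apply Lemma~\ref{lem:hide} with $Z=(Y,\tau,\Phi')$. The factorization comes from Lemma~\ref{lem:view}, and $I(\Phi;Z\mid X)=I(\Phi;\tau\mid X,Y,\Phi')\le L$. This gives a projector $\Pi$ with
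\[
\E[\Delta\Delta^\top\mid Y,\omega]=2\Cov(\xi\mid Y,\omega)\succeq I-\Pi .
\]
Next apply Lemma~\ref{lem:hide} to $(\Phi',Y)$ with $Z=(X,\tilde X,\tau,\Phi)$. The additional factor \eqref{eq:copy} for $\tilde X$ involves neither $\Phi'$ nor $\xi'$, and it is $e^4$-stable in $y$. Its product with $g$ is therefore $e^6$-stable. Since $\tilde X$ is drawn using only $(y,\tau,\Phi)$, we have $I(\Phi';Z\mid Y)=I(\Phi';\tau\mid X,Y,\Phi)\le L$. This gives a projector $\Pi'$ with $2\Sigma'\succeq I-\Pi'$. Both projectors have expected trace $O(\eta^2\kappa q)$.

\textbf{Step 3: Most eigenvalues of $\Gamma$ are large.} We have
\[
B_\Delta^\top B_\Delta=\bigoplus_i\Delta_i\Delta_i^\top\otimes I_q,\qquad B_\Delta B_\Delta^\top=\bigoplus_i|\Delta_i|^2I_q .
\]
Write $\Pi_{ii},\Pi'_{ii}$ for the diagonal $q\times q$ blocks. Step~2 gives $2\Gamma\succeq I-\Xi$, where
\[
\Xi=\E\Bigl[\bigoplus_i\Pi_{ii}\otimes I_q+B_\Delta^\top\Pi'B_\Delta\Bigm|\omega\Bigr]\succeq0 .
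\]
Each of $\xi_i$ and $\tilde\xi_i$ is marginally standard Gaussian, so $\E|\Delta_i|^4\le48q^2$. Also $0\le\tr\Pi'_{ii}\le q$. By Cauchy--Schwarz,
\[
\E\tr\Xi=q\,\E\tr\Pi+\sum_i\E\bigl[|\Delta_i|^2\tr\Pi'_{ii}\bigr]\le q\,\E\tr\Pi+\sqrt{48\kappa q^2\cdot q\,\E\tr\Pi'}=O(\eta\kappa q^2).
\]
Let $\Pi''$ project onto the eigenvectors of $\Gamma$ with eigenvalue below $1/4$. Each such unit eigenvector $\theta$ has $\theta^\top\Xi\theta\ge1/2$. Hence $\tr\Pi''\le2\tr\Xi$. Also $\Gamma\succeq\frac14(I-\Pi'')$.

\textbf{Step 4: The signs avoid the small eigenvalues.} The projector $\Pi''$ depends only on $\omega$. Since $\Lambda$ is independent of $(\Phi,\Phi',X,Y)$,
\[
I(\Lambda;\omega)\le I(\Lambda;\tau\mid\Phi,\Phi',X,Y)\le L .
\]
For a fixed projector $\Pi_0$, a uniform sign vector $\Lambda$ and an independent standard Gaussian vector $\zeta$,
\[
\E e^{\Lambda^\top\Pi_0\Lambda/4}=\E e^{\langle\Pi_0\zeta,\Lambda\rangle/\sqrt2}\le\E e^{|\Pi_0\zeta|^2/4}=2^{\tr\Pi_0/2}.
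\]
Apply (F3) for each value of $\omega$, and use \eqref{eq:par}. For small $\eta$,
\[
\E[\Lambda^\top\Pi''\Lambda]\le4L+2\,\E\tr\Pi''\le\bigl(\tfrac14+O(\eta)\bigr)\kappa q^2\le\tfrac12\kappa q^2 .
\]
As $|\Lambda|^2=\kappa q^2$, we get $\E[\Lambda^\top\Gamma\Lambda]\ge\kappa q^2/8$. Now apply \eqref{eq:gam}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}

\begin{proof}
Let $\psi_0(t)=\psi(t)-t$, so that $|\psi_0(t)|\le t^2/2$. Write the $i$-th block of $F$ as
\[
F_i=\tfrac12\mathbf 1\mathbf 1^\top+\frac\eta q\Phi_i\Lambda_i\Phi_i'^\top+E_i+E_i'.
\]
Here $E_i$ has entries $\psi_0(\eta\,\phi_w^\top\Lambda_i\phi'_{w'}/q)$, and $E_i'=F_i-\E[F_i\mid\Phi,\Phi',\Lambda]$. We show that each resulting error in $\bar x^\top F\bar y$ has second moment $O(\eta^4\gamma^2\kappa b^2)$.

\textbf{Constant and sampling terms.} Unconditionally, the coordinates of $x$ and $y$ are i.i.d.\ Bernoulli$(p)$. Given $(\Phi,\Phi',\Lambda,x,y)$, the entries of the $E_i'$ are independent and centered, with variance at most $1/4$. So the first and last terms each contribute a second moment of at most $p^2\kappa b^2\le\eta^4\gamma^2\kappa b^2$.

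\textbf{Clipping term.} Given $\Theta$, the blocks $\bar x_i,\bar y_i$ are independent and centered. Let $\Sigma_i^x=\Cov(x_i\mid\Phi)$ and $\Sigma_i^y=\Cov(y_i\mid\Phi')$. Then
\[
\E\Bigl[\Bigl(\sum_i\bar x_i^\top E_i\bar y_i\Bigr)^2\Bigm|\Theta\Bigr]\le\sum_i\|\Sigma_i^x\|\,\|\Sigma_i^y\|\,\|E_i\|_F^2 .
\]
Given the features, $\phi_w^\top\Lambda_i\phi'_{w'}/q$ is a normalized sum of independent signs, so its fourth moment is at most $3$. Thus $\E[\|E_i\|_F^2\mid\Phi,\Phi']\le\eta^4b^2$.

For a unit vector $\theta\in\mathbb R^b$, the gradient of $\sum_w\theta_wp_w$ in $\xi_i$ has norm at most $\eta p\|\Phi_i\|/\sqrt q$. The law of total variance and the Gaussian Poincar\'e inequality give
\[
\|\Sigma_i^x\|\le\tfrac32p+\eta^2p^2\|\Phi_i\|^2/q .
\]
By (F1) and $q\le b$, $\E\|\Phi_i\|^2=O(b)$. So $\E\|\Sigma_i^x\|=O(\gamma)$, and likewise for $\Sigma_i^y$. Independence of $\Phi$ and $\Phi'$ gives the required bound.

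\textbf{Main term.} Define $e_i$ by $\Phi_i^\top\bar x_i=\sqrt{\gamma b}\,(\xi_i+e_i)$, and define $e_i'$ in the same way from $\bar y_i$. Given $\xi$, the vector $\Phi_i^\top\bar x_i$ is a sum of $b$ i.i.d.\ vectors $\bar x_w\phi_w$. Their second moment is at most $pq$, and their mean is
\[
\frac{\eta p}{\sqrt q}\xi_i+p\,\E[\psi_0(\eta z_w)\phi_w\mid\xi].
\]
The coordinates of $\phi_w$ are orthonormal and $z_w$ is standard Gaussian. By Bessel's inequality,
\[
\bigl\|\E[\psi_0(\eta z_w)\phi_w\mid\xi]\bigr\|_2^2\le\E\,\psi_0(\eta z_w)^2\le\eta^4 .
\]
Since $\sqrt{\gamma b}=\eta pb/\sqrt q$, we obtain $\|e_i\|_2^2\le\eta^2q+pq/\gamma\le2\eta^2q$. The same holds for $e_i'$.

The main term equals $\frac{\eta\gamma b}q\sum_i(\xi_i+e_i)^\top\Lambda_i(\xi_i'+e_i')$. The signs $\Lambda$, the pair $(\xi,e)$ and the pair $(\xi',e')$ are mutually independent. So its difference from $\frac{\eta\gamma b}qT$ has second moment
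\[
\Bigl(\frac{\eta\gamma b}q\Bigr)^2\sum_i\E\bigl\|e_i\xi_i'^\top+\xi_ie_i'^\top+e_ie_i'^\top\bigr\|_F^2=O(\eta^4\gamma^2\kappa b^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
The difference $x^\top Fy-\bar x^\top F\bar y$ is a function of $(F,x)$ plus a function of $(F,y)$, so $\delta_u$ vanishes on it. By Lemmas~\ref{lem:bil} and~\ref{lem:approx}, for a small enough absolute constant $\eta$,
\[
\delta_u(x^\top Fy)\ge\eta\gamma b\sqrt\kappa\Bigl(\frac1{\sqrt{32}}-O(\eta)\Bigr)\ge\frac{\eta^3b\sqrt\kappa}{16}.
\]
Truncate the protocol's estimate to $[0,n^3]$, which cannot increase its error. By Lemma~\ref{lem:view}, its MSE averaged over the hard distribution is at least $\frac n6\cdot\eta^6\kappa b^2/256$.

It remains to enforce the degree bound. Condition on all features and hidden vectors. At any node, the number of incident edges that contain a row user is a sum of independent Bernoulli variables with mean at most $3pN\le b/6$. By Chernoff's bound, it exceeds $b$ with probability at most $2^{-b}$. A node has at most $b$ other edges. Hence $\Pr[d_{\max}>d]\le n2^{-b}$, which is at most $n^{-6}$ when $d\ge C\ln n$ with $C$ large. This event contributes at most $1$ to the average.

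Some graph with $d_{\max}\le d$ therefore has $\MSE=\Omega(n\kappa b^2)$. Finally, $b=\Theta(d)$ and $\kappa=\Theta(\min\{n/d,\sqrt d,(d^2/L)^{1/3}\})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Take $c\le1\le C$. The hypotheses imply $d\ge n^{4/5}$ and $L\le cd^2$, so Theorem~\ref{thm:lb} applies for large $n$. They also imply $n/d\le\sqrt d$ and $n/d\le(d^2/L)^{1/3}$, so the lower bound is $\Omega(n^2d)$. For large $C$, TriRS has $\DL\le L$ by Theorem~\ref{thm:basic}. By Theorem~\ref{thm:mse}(a), its MSE is $O(nm+n^2\ell^2)=O(n^2d)$.
\end{proof}

\end{document}
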